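# High-Accuracy EVaR Optimization in Polynomial Time at Almost Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni and Lai proposed a geometrically convergent value iteration for minimizing the entropic value-at-risk (EVaR) of the discounted cost of a Markov decision process (MDP). The decomposition behind it was later refuted, and the grid methods that replaced it take time polynomial in $1/\epsilon$ to reach accuracy $\epsilon$. This paper recovers high-accuracy planning for the true objective. We give an algorithm that is correct for every finite MDP and every confidence level $\alpha\in(0,1)$. For every MDP, its root-mean-square running time over $\alpha$ is polynomial in the input size, the effective horizon and $\log(1/\epsilon)$. More generally, for $p\ge2$, the $L^p$ norm of its running time is $\epsilon^{-(1/2-1/p)}$ up to such polynomial factors. Under the randomized strong exponential time hypothesis, no algorithm improves this exponent for any $p>2$, and no algorithm attains an exponent below $1/2$ at a prescribed level.

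## I. Introduction

Risk-sensitive reinforcement learning judges a policy by a risk measure of its total cost. The entropic value-at-risk of Ahmadi-Javid [1] is an attractive choice because it is coherent and equals the worst expected cost over a Kullback-Leibler (KL) ball. Ni and Lai [2] studied its minimization in discounted MDPs. Following the treatment of conditional value-at-risk (CVaR) in [3], they added the confidence level to the state. Their main theorem asserts that the optimal EVaR is the fixed point of a $\gamma$-contraction on the enlarged space, so that $O(\log(1/\epsilon))$ iterations would give accuracy $\epsilon$.

Hau, Delage, Ghavamzadeh and Petrik [4, Theorem 4.1] showed that the decomposition used in [2] fails even when there is only one action. Correct methods instead solve a family of problems for the entropic risk measure (ERM), indexed by one real parameter. The resulting objective is not convex in this parameter, so [5] and [6] search a grid. The grid of [5] has order $1/\epsilon$ points. The approach was extended to total reward in [7]. For finite horizons, Marthe et al. [8] trace the parameter values at which the optimal policy changes, at a cost that depends on the number of such changes. To our knowledge, no earlier method for general MDPs has a running time guarantee polynomial in the input size, the horizon and $\log(1/\epsilon)$, even for typical confidence levels.

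We prove such a guarantee and determine how far it can be pushed.

- **Upper bound (Theorems 1 and 2).** Our algorithm always returns an $\epsilon$-optimal policy. For every MDP, the second moment over $\alpha$ of the number of ERM problems it solves is polylogarithmic in $1/\epsilon$. The MDP is neither perturbed nor assumed nondegenerate. Excluding a fraction $\sigma$ of the levels gives a bound for all $\epsilon$ at once, at the price of a factor $\sigma^{-1/2}$.
- **Matching lower bound (Theorem 3).** Under the randomized strong exponential time hypothesis, our accuracy exponent is optimal for every moment of order $p>2$, among all algorithms. The second moment is therefore the highest one that can be polylogarithmic.
- **Small probabilities (Theorem 4).** The polylogarithmic bound contains the square root of the bit length of the transition probabilities. Without this factor, the same algorithm needs about $\epsilon^{-1/4}$ solves on average. Up to logarithms, both rates are optimal for deterministic methods that see only ERM values.

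Several ideas are borrowed. The ERM recursion is from [9], [5] and [6]. The search is a branch-and-bound method whose bounds need only hold near a minimizer, as in Dym [10]. Searches of this kind are known to be fast when the objective has few near-optimal points [11], and our task is to prove that property instead of assuming it. Using a random linear term to separate near-optimal solutions is the principle of the isolation lemma [12] and of the smoothed analysis in [13]. The lower bound folds a parabola repeatedly, in the spirit of [14] and [15]. Hardness caused by a single nonconvex direction goes back to [16].

Section II recalls the risk measures, and Section III states the problem. Section IV gives the algorithm and its guarantees, Section V gives the lower bounds, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

For a bounded random cost $Z$ and $\lambda>0$, the ERM is
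$$\rho_\lambda(Z)=\lambda\ln\mathbb E\,e^{Z/\lambda}.$$
It is nonincreasing in $\lambda$ and extends continuously to $\rho_0(Z)=\operatorname{ess\,sup}Z$. For $\alpha\in(0,1)$ we always write $r=\ln(1/\alpha)$. The EVaR [1] is
$$\mathrm{EVaR}_\alpha(Z)=\inf_{\lambda>0}\{\rho_\lambda(Z)+r\lambda\}. \tag{1}$$

Let $Q_\lambda$ be the tilted law whose log-density with respect to the original law is $\ell_\lambda=Z/\lambda-\ln\mathbb E e^{Z/\lambda}$. Its KL divergence from the original law is $D(\lambda)=\mathbb E_{Q_\lambda}\ell_\lambda\ge0$. Differentiation gives
$$\frac{d\rho_\lambda}{d\lambda}=\frac{\rho_\lambda-\mathbb E_{Q_\lambda}Z}{\lambda}=-D(\lambda),\qquad \frac{d^2\rho_\lambda}{d\lambda^2}=\frac{\operatorname{Var}_{Q_\lambda}(\ell_\lambda)}{\lambda}. \tag{2}$$
In particular, $\rho_\lambda$ is convex in $\lambda$ and $D$ is nonincreasing.

For a function $g$ of the confidence level, we write $\|g\|_p=(\int_0^1|g(\alpha)|^p\,d\alpha)^{1/p}$. Constants in $O(\cdot)$ are absolute unless a subscript shows otherwise.

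## III. The EVaR Optimization Problem

Let $(\mathcal X,\mathcal A,C,P,\gamma,x_0)$ be an MDP with finitely many states and actions and with $\gamma\in(0,1)$. EVaR commutes with increasing affine maps, so we normalize the costs to $C(x,a)\in[0,1-\gamma]$. The total cost $Z^\mu=\sum_{t\ge0}\gamma^tC(x_t,a_t)$ of a policy $\mu$ then lies in $[0,1]$. The problem posed in [2] is
$$V(\alpha)=\inf_\mu \mathrm{EVaR}_\alpha(Z^\mu), \tag{3}$$
where $\mu$ ranges over all randomized history-dependent policies.

Our bounds use three parameters:

- $|P|$ is the number of nonzero transition probabilities.
- $H=\lceil1/(1-\gamma)\rceil$ is the effective horizon.
- $b\ge1$ is an integer such that every nonzero transition probability is at least $2^{-b}$. For rational data, it can be taken no larger than their bit length.

Exchanging the infima in (1) and (3), as in [5] and [6], gives
$$V(\alpha)=\inf_{\lambda>0}F_r(\lambda),\qquad F_r(\lambda)=W(\lambda)+r\lambda,\qquad W(\lambda)=\inf_\mu\rho_\lambda(Z^\mu). \tag{4}$$
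The function $F_r$ can have many nearly equal local minima. However, $W$ does not depend on $r$, so two distant values of $\lambda$ can be nearly tied only for a short interval of values of $r$. This observation drives the analysis.

## IV. Value Iteration with Pruning for EVaR

We first recall how $W$ is evaluated.

**Definition 1.** *For a bounded function $U$ on $\mathcal X\times(0,\infty)$, let*
$$\mathbf T[U](x,\lambda)=\min_{a}\Big[C(x,a)+\lambda\ln\sum_{x'}P(x'|x,a)\,e^{\gamma U(x',\lambda/\gamma)/\lambda}\Big]. \tag{5}$$

The next lemma is known in substance [9], [5], [6].

**Lemma 1.** *For $\lambda>0$ and $t\ge1$, $O(t|P|)$ operations, including exponentials and logarithms, suffice to compute $\mathbf T^t[1](x_0,\lambda)$ and a deterministic Markov policy $\mu$ such that*
$$W(\lambda)\le\rho_\lambda(Z^\mu)\le\mathbf T^t[1](x_0,\lambda)\le W(\lambda)+\gamma^t.$$

*Proof.* See Appendix A. □

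Given $\epsilon\in(0,1)$, put
$$n=\lceil\log_2(8/\epsilon)\rceil,\qquad \eta=2^{1-n}\in(\epsilon/8,\epsilon/4].$$

**Definition 2.** *A solve at $\lambda$ produces a deterministic Markov policy $\mu_\lambda$ and a number $\hat F(\lambda)$ with*
$$\rho_\lambda(Z^{\mu_\lambda})+r\lambda\le\hat F(\lambda)\le F_r(\lambda)+\eta. \tag{6}$$

By Lemma 1 with $t=Hn$, a solve costs $O(|P|Hn)$ operations.

To discard values of $\lambda$ safely, we need to know how fast the objective can grow to the right of a minimizer. The curvature in (2) may be very large when $\lambda$ is small. The following lemma controls it through the function
$$K(u)=2+\min\big\{1/u,\ 1+bH\lceil\log_2^+(1/u)\rceil\big\},$$
which grows only logarithmically as $u\to0$. Here $\log_2^+=\max\{\log_2,0\}$.

**Lemma 2.** *Let $\mu$ be a deterministic policy and let $f(\lambda)=\rho_\lambda(Z^\mu)+r\lambda$. Then $f$ attains its minimum over $[0,\infty)$ at some $\lambda^*\le1/r$, and:*

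*(1) $f(\lambda)-f(\lambda^*)\le r(\lambda-\lambda^*)$ whenever $\lambda\ge\lambda^*$;*

*(2) $f(\lambda)-f(\lambda^*)\le rK(u)(\lambda-\lambda^*)^2/(2u)$ whenever $0<u\le\lambda^*\le\lambda$.*

*Proof.* See Appendix B. □

The algorithm splits the range of $\lambda$ into dyadic blocks and refines only the competitive parts of each block.

---

**Algorithm 1: EVaR Value Iteration with Pruning**

1. Choose an integer power of two $R$ with $r\le R<4r$. For $0\le j\le n$ and $k\ge0$, set
$$u_j=2^{1-j}/R,\qquad \delta_{j,k}=2^{1-j-k}\min\{1,\,2^{-k}K(u_j)\}.$$
2. For each $j=0,\dots,n$, start with the list containing only $[u_j,2u_j]$. For rounds $k=0,1,\dots$:
   - Solve at the right endpoint of every listed interval. Call the resulting $\hat F$ its score.
   - If $\delta_{j,k}\le\eta$, proceed to the next $j$.
   - Otherwise keep the intervals whose score exceeds the least score of this round by at most $3\delta_{j,k}$. The halves of the kept intervals form the next list.
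3. Return the least score $\hat v$ found and the corresponding policy $\hat\mu$.

---

Its output is correct at every confidence level.

**Theorem 1.** *For every MDP and all $\alpha,\epsilon\in(0,1)$, Algorithm 1 terminates, and*
$$V(\alpha)\le\mathrm{EVaR}_\alpha(Z^{\hat\mu})\le\hat v\le V(\alpha)+\epsilon.$$

*Proof.* See Appendix C. □

Our main result bounds the work.

**Theorem 2.** *Fix any MDP and any $\epsilon\in(0,1)$. Let $N(\alpha)$ be the number of solves made by Algorithm 1, and let $\kappa=\min\{bHn,\,2^{n/2}\}$. Then*
$$\|N\|_2=O\big(\sqrt\kappa\,n^{5/2}\big). \tag{7}$$
*More generally, for $2\le p<\infty$,*
$$\|N\|_p=O_p\big(\kappa^{1/p}\,n^{1+3/p}\,\epsilon^{-(1/2-1/p)}\big). \tag{8}$$
*At every individual level, $N(\alpha)=O\big(n\sqrt{(1+r)/\epsilon}\big)$.*

*Proof.* See Appendix D. □

By (7), the root-mean-square number of operations is
$$O\left(\frac{|P|\sqrt b}{(1-\gamma)^{3/2}}\,\log^4\frac2\epsilon\right).$$
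Since $\sqrt\kappa\le2\epsilon^{-1/4}$, we also have $\|N\|_2=O(\epsilon^{-1/4}n^{5/2})$ with no dependence on the MDP.

**Corollary 1.** *For every MDP and every $\sigma\in(0,1)$, there is a set of confidence levels of measure at least $1-\sigma$ on which, simultaneously for all $\epsilon\in(0,1)$,*
$$N(\alpha)=O\big(\sqrt{bH/\sigma}\,\log^4(2/\epsilon)\big).$$

*Proof.* The algorithm depends on $\epsilon$ only through $n\ge4$. By (7) and Chebyshev's inequality, there is an absolute constant $c$ such that $N>c\sqrt{\kappa/\sigma}\,n^{7/2}$ on a set of measure at most $\sigma/n^2$. Sum over $n$ and use $\kappa\le bHn$. □

**Remark 1.** Suppose that $\alpha$ is drawn uniformly from any interval of length $\sigma$, for instance just below a nominal level. Then (7) gives $\mathbb EN=O(\sqrt{\kappa/\sigma}\,n^{5/2})$. The returned policy is $\epsilon$-optimal at the drawn level, and $\epsilon$ may be exponentially smaller than $\sigma$.

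**Remark 2.** Exact arithmetic is not needed. Suppose that the MDP is rational with encoding length $S$, and that the binary digits of $\alpha$ are read on demand. Appendices A and D show that, for $p\ge2$, the $L^p$ norm of the number of bit operations is $O_p(\mathrm{poly}(S,H,n)\,\epsilon^{-(1/2-1/p)})$.

## V. Lower Bounds for EVaR Optimization

Theorem 2 leaves open whether a different algorithm could be fast at every level. We answer this under the randomized strong exponential time hypothesis (SETH; see [17]). It states that for every $c>0$ there is a $k$ such that no bounded-error randomized algorithm decides $k$-SAT on $\nu$ variables in time $O(2^{(1-c)\nu})$.

**Theorem 3.** *Assume randomized SETH. Fix a rational $\gamma\in(0,1)$ and $c\in(0,1/2)$. Consider algorithms that receive a rational MDP with discount $\gamma$ and encoding length $S$, a rational $\epsilon$, and access to the digits of $\alpha$, and that return $V(\alpha)$ within $\epsilon$.*

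*(1) At any fixed rational $\alpha\in(0,1)$, no such algorithm runs in time $\mathrm{poly}(S)\,\epsilon^{-1/2+c}$.*

*(2) For any $p>2$, no such algorithm has a running time whose $L^p$ norm over $\alpha$ is at most $\mathrm{poly}(S)\,\epsilon^{-(1/2-1/p)+c}$.*

*Proof.* See Appendix E. □

Together with Remark 2, this identifies the optimal accuracy exponent, under the hypothesis, as
$$\max\{0,\ 1/2-1/p\}$$
for every $1\le p<\infty$ and every fixed rational discount factor. The algorithms in Theorem 3 may inspect the whole MDP.

The next result is unconditional. For $\gamma=1/2$, it shows that the factor $\sqrt\kappa$ in (7) is necessary, up to logarithms, when only ERM values are available.

**Theorem 4.** *There is a constant $c>0$ with the following property. For every sufficiently large $M$, there is an MDP with $\gamma=1/2$ and parameter $b=\lceil M/c\rceil$ on which $c\sqrt M$ queries are necessary at every $\alpha\in[e^{-1/2},e^{-1/4}]$. This applies to any deterministic algorithm that sees only $\gamma$, $b$ and queried values of $W$, and that finds $V(\alpha)$ within $cM^{-2}$ on all MDPs with these parameters.*

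*Proof.* See Appendix F. □

Taking $M$ of order $\min\{b,\epsilon^{-1/2}\}$ gives the lower bound $\Omega(\min\{\sqrt b,\epsilon^{-1/4}\})$ on a fixed interval of levels.

## VI. Conclusion

Static EVaR can be optimized in every finite discounted MDP with work polylogarithmic in $1/\epsilon$, except on a small set of confidence levels. Under randomized SETH, exceptional levels cannot be eliminated, and our accuracy exponent is optimal for every moment of the running time.

We do not claim that the powers of $H$ and $\log(1/\epsilon)$ are optimal. The results concern planning with a known transition kernel, and the sample-based setting of [2] is not treated.

## References

[1] A. Ahmadi-Javid, "Entropic value-at-risk: A new coherent risk measure," *Journal of Optimization Theory and Applications*, vol. 155, no. 3, pp. 1105–1123, 2012.

[2] X. Ni and L. Lai, "EVaR optimization for risk-sensitive reinforcement learning," manuscript, University of California, Davis, 2022.

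[3] Y. Chow, A. Tamar, S. Mannor, and M. Pavone, "Risk-sensitive and robust decision-making: a CVaR optimization approach," in *Proc. Advances in Neural Information Processing Systems*, 2015.

[4] J. L. Hau, E. Delage, M. Ghavamzadeh, and M. Petrik, "On dynamic programming decompositions of static risk measures in Markov decision processes," in *Proc. Advances in Neural Information Processing Systems*, 2023.

[5] J. L. Hau, M. Petrik, M. Ghavamzadeh, and R. Russel, "RASR: Risk-averse soft-robust MDPs with EVaR and entropic risk," *arXiv:2209.04067*, 2022.

[6] J. L. Hau, M. Petrik, and M. Ghavamzadeh, "Entropic risk optimization in discounted MDPs," in *Proc. International Conference on Artificial Intelligence and Statistics*, 2023, pp. 47–76.

[7] X. Su, M. Petrik, and J. Grand-Clément, "Risk-averse total-reward MDPs with ERM and EVaR," in *Proc. AAAI Conference on Artificial Intelligence*, 2025.

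[8] A. Marthe, S. Bounan, A. Garivier, and C. Vernade, "Efficient risk-sensitive planning via entropic risk measures," *arXiv:2502.20423*, 2025.

[9] K.-J. Chung and M. J. Sobel, "Discounted MDP's: Distribution functions and exponential utility maximization," *SIAM Journal on Control and Optimization*, vol. 25, no. 1, pp. 49–62, 1987.

[10] N. Dym, "Quasi branch and bound for smooth global optimization," *arXiv:2005.13728*, 2020.

[11] C. Bouttier, T. Cesari, M. Ducoffe, and S. Gerchinovitz, "Regret analysis of the Piyavskii-Shubert algorithm for global Lipschitz optimization," *arXiv:2002.02390*, 2020.

[12] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, pp. 105–113, 1987.

[13] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM Journal on Computing*, vol. 35, no. 4, pp. 855–881, 2006.

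[14] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Mathematics of Operations Research*, vol. 26, no. 2, pp. 193–205, 2001.

[15] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, pp. 103–114, 2017.

[16] P. M. Pardalos and S. A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard," *Journal of Global Optimization*, vol. 1, pp. 15–22, 1991.

[17] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *Journal of Computer and System Sciences*, vol. 62, no. 2, pp. 367–375, 2001.

## Appendix A: Proof of Lemma 1

Let $Z_t=\sum_{i<t}\gamma^iC(x_i,a_i)+\gamma^t$. We claim that $\mathbf T^t[1](x,\lambda)$ is the minimum of $\rho_\lambda(Z_t)$ over policies started at $x$, and that one deterministic Markov policy attains it for all $x$.

The claim is clear for $t=0$. Write $Z_{t+1}=C(x,a_0)+\gamma Z_t'$, where $Z'_t$ is the same quantity for the shifted trajectory. The induction hypothesis at $\lambda/\gamma$ gives
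$$\mathbb E[e^{Z_{t+1}/\lambda}\mid a_0=a]\ge e^{C(x,a)/\lambda}\sum_{x'}P(x'|x,a)\,e^{\gamma\mathbf T^t[1](x',\lambda/\gamma)/\lambda},$$
with equality for the optimal continuation. Randomizing $a_0$ only averages these quantities, so the claim follows.

Extend the policy by any fixed decision rule from time $t$ on. The stated inequalities follow from $Z\le Z_t\le Z+\gamma^t$. The computation makes one sweep at each parameter $\lambda/\gamma^i$ with $0\le i<t$, which proves the lemma.

*Finite precision.* Suppose that each bracket in (5) is computed within $\eta/(8t)$. The brackets are nonexpansive in $U$ in the supremum norm. Hence the computed value is within $\eta/8$ of both $\mathbf T^t[1](x_0,\lambda)$ and the value $\rho_\lambda(Z_t)$ of the computed greedy policy. Add to it $\eta/8$ and an upper approximation of $r\lambda$ with error at most $\eta/4$. For $t=Hn$ we have $\gamma^t\le\eta/2$, so the result satisfies (6).

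After the largest exponent on the support is factored out of (5), the argument of the logarithm lies in $[2^{-b},1]$. Each solve in Algorithm 1 therefore takes a number of bit operations polynomial in $S,H,n,R$ and $|\log R|$. So does finding $R$, which needs only a factor-two approximation of $r$.

## Appendix B: Proof of Lemma 2

The function $f$ is continuous, $f(0)\le1$, and $f(\lambda)\ge r\lambda$. It therefore has a minimizer $\lambda^*\le1/r$. Part (1) holds because $\rho_\lambda$ is nonincreasing.

For part (2), let $\lambda\ge\lambda^*\ge u>0$. We have $f'(\lambda^*)=0$, so (2) gives
$$D(\lambda)\le D(\lambda^*)=r. \tag{9}$$

Next we bound $\ell_\lambda$ from above. Since $\mu$ is deterministic, every possible sequence of the first $t$ transitions has probability at least $2^{-bt}$. Two trajectories that share these transitions have total costs within $\gamma^t$. Hence, for almost every realized cost $z$,
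$$\mathbb Ee^{Z/\lambda}\ge2^{-bt}e^{(z-\gamma^t)/\lambda}.$$
It follows that $\ell_\lambda\le bt+\gamma^t/u$ almost surely. Take $t=0$ and $t=H\lceil\log_2^+(1/u)\rceil$, and use $\gamma^H\le1/2$. This gives $\ell_\lambda\le K(u)-2$.

We now use a standard comparison between the variance and the mean of a bounded log-likelihood ratio. For real $v$,
$$v^2\le(2+\max\{v,0\})(v-1+e^{-v}).$$
For $v\le0$ this follows from $e^{-v}\ge1-v+v^2/2$. For $v\ge0$ it says that $v-2+(2+v)e^{-v}\ge0$. This function vanishes at zero and has derivative $1-(1+v)e^{-v}\ge0$.

Since $\mathbb E_{Q_\lambda}e^{-\ell_\lambda}=1$, we obtain from (9) that
$$\operatorname{Var}_{Q_\lambda}(\ell_\lambda)\le\mathbb E_{Q_\lambda}\ell_\lambda^2\le K(u)D(\lambda)\le K(u)r.$$
By (2), $f''\le rK(u)/u$ on $[\lambda^*,\infty)$. Integrating twice from $\lambda^*$ proves part (2).

## Appendix C: Proof of Theorem 1

We have $\delta_{j,k}\le\eta$ once $j+k\ge n$, so the algorithm terminates. By (1) and (6), every score is at least the EVaR of its policy, and hence at least $V=V(\alpha)$. It remains to find a score of at most $V+4\eta$.

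By (4) and Lemma 1, some deterministic policy has EVaR at most $V+\eta$. Take $f$ and $\lambda^*$ from Lemma 2 for this policy. Then
$$f(\lambda^*)\le V+\eta,\qquad \hat F\le f+\eta,\qquad \lambda^*\le1/r<2u_0.$$

If $\lambda^*<u_n=\eta/R$, Lemma 2(1) shows that the first score in block $n$ satisfies
$$\hat F(2u_n)\le f(\lambda^*)+2ru_n+\eta\le V+4\eta.$$

Otherwise $\lambda^*\in[u_j,2u_j]$ for some $j$. Suppose that an interval listed in round $k$ of this block contains $\lambda^*$. Its length is $w=2^{-k}u_j$. By Lemma 2, its right endpoint $\lambda$ satisfies
$$f(\lambda)-f(\lambda^*)\le Rw\min\{1,K(u_j)w/u_j\}=\delta_{j,k}.$$
Its score is therefore at most $V+2\eta+\delta_{j,k}$.

If $\delta_{j,k}>\eta$, this score is below $V+3\delta_{j,k}$. The interval is then kept, and one of its halves contains $\lambda^*$. By induction, the last round of the block lists an interval containing $\lambda^*$, and the score of that interval is at most $V+3\eta$.

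## Appendix D: Proof of Theorem 2

Fix a power of two $R$. For $r\in(R/4,R]$, let $N_R(r)$ be the number of solves when the algorithm uses this $R$. The blocks, the tolerances and the number of rounds then do not depend on $r$. We divide the proof into three parts.

*Part 1: a pointwise bound.* Let $k_j$ be the last round of block $j$. Since $K(u_j)\le2+2^{j-1}R$, we have $\delta_{j,k}\le(4+R)4^{-k}$. Thus $2^{k_j}\le2\sqrt{(4+R)/\eta}$. The block uses fewer than $2^{k_j+1}$ solves, so
$$N_R(r)=O\big(n\sqrt{(1+R)/\epsilon}\big). \tag{10}$$
This proves the last assertion of the theorem.

*Part 2: counting near-ties.* Consider a round with $k<k_j$, and put $\delta=\delta_{j,k}>\eta$ and $w=2^{-k}u_j$. The possible right endpoints are $\lambda_i=u_j+iw$ for $1\le i\le2^k$. Let $G_{j,k}(r)$ count the ordered pairs $i\ne i'$ with
$$|W(\lambda_i)-W(\lambda_{i'})+r(i-i')w|\le4\delta. \tag{11}$$

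The scores of two kept intervals differ by at most $3\delta$, and $F_r\le\hat F\le F_r+\eta$. Their endpoints therefore satisfy (11). If $s_{j,k}(r)$ intervals are kept, then $s_{j,k}(s_{j,k}-1)\le G_{j,k}$, and hence
$$s_{j,k}^2\le1+2G_{j,k}. \tag{12}$$

For a fixed pair, (11) confines $r$ to an interval of length $8\delta/(w|i-i'|)$. Using $\sum_{i=1}^{2^k-1}1/i\le k$, we get
$$\frac1R\int_{R/4}^RG_{j,k}\,dr\le\frac{16\,\delta\,2^kk}{Rw}=16k\min\{2^k,K(u_j)\}. \tag{13}$$

We have $k<n-j$ and $1/u_j=2^{j-1}R$. The two bounds in the definition of $K$ give
$$K(u_j)\le3+bH(n+R),\qquad \min\{2^{n-j},\,2+2^{j-1}R\}\le2+\sqrt{2^nR}.$$
Consequently $\min\{2^k,K(u_j)\}\le2(1+R)\kappa$. By (12) and (13),
$$\frac1R\int_{R/4}^Rs_{j,k}^2\,dr=O\big((1+R)\kappa n\big).$$

Finally, $N_R=n+1+2\sum_j\sum_{k<k_j}s_{j,k}$, and this sum has at most $n^2$ terms. Minkowski's inequality yields
$$\frac1R\int_{R/4}^RN_R^2\,dr=O\big((1+R)\kappa n^5\big). \tag{14}$$

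*Part 3: integration over $\alpha$.* Write $N_R^p=N_R^2N_R^{p-2}$, and apply (14) to the first factor and (10) to the second. Since $\alpha=e^{-r}$,
$$\int_0^1N^p\,d\alpha\le\sum_{R\in2^{\mathbb Z}}e^{-R/4}\int_{R/4}^RN_R^p\,dr\le O_p\big(\kappa n^{p+3}\epsilon^{1-p/2}\big)\sum_{R\in2^{\mathbb Z}}R(1+R)^{p/2}e^{-R/4}.$$
The series converges, which proves (8), and (7) is the case $p=2$. The series still converges after multiplication by any polynomial in $R$ and $|\log R|$. With Appendix A, this proves Remark 2.

## Appendix E: Proof of Theorem 3

Let $\Phi$ be a CNF formula with $\nu$ variables and $m$ nonempty clauses. We encode its assignments in the parameter $\lambda$, spending about two bits of accuracy per variable. The proof has four parts.

*Part 1: a function of one variable.* Fix an integer $s\ge1$. Split the variables into $q=\lceil\nu/s\rceil$ groups of size $s$, padding if needed, and number the groups $0,\dots,q-1$. Identify an assignment of a group with an integer $g\in\{0,\dots,2^s-1\}$. Put $B=2^{s+2}$, $h_k=B^{-k}$ and $I^*=\{0,\dots,B\}$.

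Let $(f_0,f_1)$ be a pair of functions of $y\in\mathbb R$, and let $I\subseteq I^*$ contain both parities. *Step $k$ with index set $I$* replaces the pair by
$$f'_\iota=\min_{i\in I,\ i\equiv\iota\ (\mathrm{mod}\ 2)}\Big[\Big(1-\frac iB\Big)f_0+\frac iBf_1-\frac iB\Big(1-\frac iB\Big)h_k^2\Big],\qquad\iota=0,1. \tag{15}$$
By the identity $(1-t)x^2+t(x-1)^2-t(1-t)=(x-t)^2$, the step maps $h_k^2\,(x^2,(x-1)^2)$ to the pair with components
$$f'_\iota=h_{k+1}^2\min_{i\in I,\ i\equiv\iota}(Bx-i)^2. \tag{16}$$

Define $y_0=y$ and
$$y_{k+1}=\begin{cases}\operatorname{dist}(By_k,2\mathbb Z),&y_k\in[0,1],\\-B\operatorname{dist}(y_k,[0,1]),&\text{otherwise.}\end{cases}$$
Start from $(y^2,(y-1)^2)$ and use $I^*$ in steps $0,\dots,k-1$. Since $B$ is even, (16) shows that the result is $h_k^2\,(y_k^2,(y_k-1)^2)$.

For a literal $l$ in group $k$, let $I_l=\{4g,4g+1:\ g\text{ makes }l\text{ true}\}$. Run steps $0,\dots,q-1$ from the same starting pair, using $I_l$ in step $k$ and $I^*$ in all others. Let $D_l$ be component $0$ of the result. The map (15) is monotone, and shrinking $I$ can only increase it. Hence $D_l\ge h_q^2y_q^2\ge0$. Set
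$$G(y)=\frac1m\sum_{\text{clauses}}\ \min_{l\text{ in the clause}}D_l(y).$$

Suppose that $(g_0,\dots,g_{q-1})$ satisfies $\Phi$, and take $y=\sum_k4g_kB^{-k-1}\in[0,1)$. Then $By_k=4g_k+y_{k+1}$ with $y_{k+1}\in[0,1)$, and $y_q=0$. For a true literal in group $k$, the set $I_l$ contains $4g_k$ and $4g_k+1$, which are nearest even and odd integers to $By_k$. Restricting to $I_l$ changes nothing at this $y$, so $D_l(y)=0$. Therefore $G(y)=0$.

Suppose instead that $\Phi$ is unsatisfiable, and fix any real $y$. Choose each $g_k$ to minimize the distance from $By_k$ to $[4g,4g+1]$. These intervals are at least $3$ apart, so every other one is at distance at least $3/2$ from $By_k$.

The chosen assignment falsifies some clause. Let $l$ be any literal of that clause, and let $k$ be its group. By (16), both components after step $k$ are at least $\frac94h_{k+1}^2$. Each later step $k'$ lowers the smaller component by at most $h_{k'}^2/4$, and these losses total at most $h_{k+1}^2/2$. Thus $D_l(y)\ge h_q^2$. We have shown that
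$$\Phi\text{ satisfiable}\Rightarrow\min_{[0,1]}G=0,\qquad \Phi\text{ unsatisfiable}\Rightarrow\inf_{\mathbb R}G\ge h_q^2/m. \tag{17}$$

Subtracting $y^2$ commutes with minima and with convex combinations. Hence $G(y)-y^2$ is computed by a layered circuit of height $d=q+2$, of size polynomial in $\nu$ and $m$ for fixed $s$. The gates at height $0$ hold the affine functions $0$ and $1-2y$. Every other gate takes a minimum over *options*, each of which is a convex combination of gates one layer below plus a constant in $[-1,0]$.

*Part 2: the MDP.* Fix a rational $\alpha_0\in(0,1)$. Put $\theta=1/(e^{1/\lambda}-1)$, which ranges over $(0,\infty)$ as $\lambda$ does. For $Y\in\{-1,0,1\}$ with probabilities $p_-,p_0,p_+$, define
$$\Psi_Y(\theta)=\frac{\theta(\theta+1)}{1-\alpha_0}\big(\mathbb Ee^{Y/\lambda}-\alpha_0\big)=\theta^2+\frac{(2p_++p_0-\alpha_0)\theta+p_+}{1-\alpha_0}.$$
This is affine in the law of $Y$. With $\theta_0=\alpha_0/4$, the probabilities
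$$p_+=(1-\alpha_0)\theta_0^2,\qquad p_0=\alpha_0-2(1-\alpha_0)\theta_0(1+\theta_0),\qquad p_-=(1-\alpha_0)(1+\theta_0)^2$$
are positive, sum to one, and give $\Psi_Y=(\theta-\theta_0)^2$.

The map from $(p_+,p_0)$ to the two lower coefficients of $\Psi_Y$ is an invertible rational affine map. So there is a rational $\omega\in(0,1/2)$, depending only on $\alpha_0$, with the following property. For all rational $\beta_0,\beta_1\in[-\omega,\omega]$, some rational law with $p_+\ge\omega$ has
$$\Psi_Y=(\theta-\theta_0)^2+\beta_1(\theta-\theta_0)+\beta_0.$$
Put $\tau=2^{-d-1}\omega$ and write $\theta=\theta_0+\tau y$. For each rational affine function $A(y)$ with coefficients at most $2^{d+1}$ in absolute value, there is then such a law with $\Psi_Y=\tau^2(y^2+A(y))$. Call it *lottery $A$*.

The MDP has a state for each gate and starts at the root.

- A gate of height $0$ holding $\varphi$ draws $Y$ from lottery $2^d\varphi$.
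- A gate of height $i\ge1$ has one action per option. With probability $1/2$, the action moves to a lower gate chosen by the option's weights. With probability $1/2$, it draws $Y$ from lottery $2^{d-i+1}o$, where $o$ is the option's constant.
- Once drawn, $Y$ is stored in the state together with a clock. The cost $(1-\gamma)(Y+1)/2$ is paid at time $d+1$, after which the process is absorbed. All other costs are zero.

The encoding length is polynomial in $\nu$ and $m$. The total cost is $Z=\zeta(Y+1)$ with $\zeta=\gamma^{d+1}(1-\gamma)/2$.

Fix $\theta>0$. From a gate of height $i$ holding $\varphi$, the minimum of $\Psi_Y(\theta)$ over all policies is $\tau^2(y^2+2^{d-i}\varphi(y))$. This holds by construction at height $0$. By induction, an option with weights $w_j$, lower gates $\varphi_j$ and constant $o$ has optimal value
$$\tfrac12\sum_jw_j\tau^2\big(y^2+2^{d-i+1}\varphi_j\big)+\tfrac12\tau^2\big(y^2+2^{d-i+1}o\big)=\tau^2\Big(y^2+2^{d-i}\Big(\sum_jw_j\varphi_j+o\Big)\Big).$$
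Minimizing over options completes the induction. At the root, we obtain
$$\min_\mu\mathbb Ee^{Y/\lambda}=\alpha_0+\frac{(1-\alpha_0)\,\tau^2\,G(y)}{\theta(\theta+1)}. \tag{18}$$

*Part 3: a gap on an interval of levels.* Let $v(\alpha)=\inf_\mu\mathrm{EVaR}_\alpha(Y)$, $r_0=\ln(1/\alpha_0)$ and $\Delta=\tau^2h_q^2/m\le1$. If $\Phi$ is satisfiable, (17) and (18) give $v(\alpha)\le v(\alpha_0)\le0$ for all $\alpha\ge\alpha_0$.

Suppose that $\Phi$ is unsatisfiable. Under every policy, $Y\ge-1$ and $\Pr(Y=1)\ge\omega$, so
$$\rho_\lambda(Y)+r_0\lambda\ge\max\{r_0\lambda-1,\ 1-\lambda\ln(1/\omega)\}.$$
The right side is at least $1/2$ for $\lambda$ outside a compact subinterval of $(0,\infty)$ that depends only on $\alpha_0$. On that subinterval, $\theta$ is bounded above and $\lambda$ is bounded away from zero. There, (17) and (18) bound $\lambda\ln(\mathbb Ee^{Y/\lambda}/\alpha_0)$ below by a constant multiple of $\Delta$. Hence $v(\alpha_0)\ge c_1\Delta$ for a rational $c_1\in(0,1/2]$ that depends only on $\alpha_0$.

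For $r\le r_0$, the inequality $\rho_\lambda(Y)+1\ge0$ gives $v(\alpha)+1\ge(r/r_0)(v(\alpha_0)+1)$. As $v(\alpha_0)\le1$, it follows that $v(\alpha)\ge v(\alpha_0)-2(1-r/r_0)$. Therefore $v(\alpha)\ge c_1\Delta/2$ on an interval
$$J=[\alpha_0,\alpha_0+c_2\Delta]\subset(0,1),$$
where the rational constant $c_2>0$ depends only on $\alpha_0$.

Since $V=\zeta(v+1)$, an approximation of $V(\alpha)$ within $\epsilon=c_1\zeta\Delta/5$ at any $\alpha\in J$ decides $\Phi$. Moreover $|J|\ge c_2\epsilon$ and
$$1/\epsilon=O_{\gamma,\alpha_0}\big(m\,(64/\gamma)^q\,4^{sq}\big)=O_{\gamma,\alpha_0,s}\big(m\,2^{(2+L/s)\nu}\big),\qquad L=\log_2(64/\gamma).$$

*Part 4: conclusion.* Choose $s\ge L/(2c)$. Then $(2+L/s)(1/2-c)\le1-c$, and so
$$\mathrm{poly}(S)\,\epsilon^{-1/2+c}\le\mathrm{poly}(\nu,m)\,2^{(1-c)\nu}. \tag{19}$$
An algorithm as in part (1), run at $\alpha_0$, would decide $k$-SAT in this time for every $k$. This contradicts SETH.

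For part (2), take $\alpha_0=1/2$ and a dyadic interval $J'\subseteq J$ with $|J'|\ge|J|/4$. Draw $\alpha$ uniformly from $J'$, generating its digits on demand by coin flips. Let $T(\alpha)$ be the running time. By Markov's inequality, with probability at least $2/3$,
$$T(\alpha)\le(3/|J'|)^{1/p}\,\|T\|_p\le\mathrm{poly}(S)\,\epsilon^{-1/2+c}.$$
Stopping the algorithm at the last bound gives a bounded-error satisfiability test with running time (19). This contradicts randomized SETH.

## Appendix F: Proof of Theorem 4

We use MDPs with a single decision between two lotteries with values in $[-1,2]$. An outcome $z$ leads to an absorbing state with cost $(z+1)/6$ per step. With $\gamma=1/2$, the total cost is then $(z+1)/6$. We work in the units of $z$, which changes $\lambda$ and the accuracy by a factor of $6$.

In the base MDP, both lotteries are uniform on $\{0,1/M\}$. Its ERM value is
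$$W_0(\lambda)=w(M\lambda)/M,\qquad w(t)=t\ln\frac{1+e^{1/t}}2.$$
The derivative $w'$ increases strictly from $-\ln2$ to $0$. For $r\in[1/4,1/2]$, the minimizer $\lambda^*$ of $W_0(\lambda)+r\lambda$ therefore has $M\lambda^*$ in a fixed compact subset of $(0,\infty)$. Let $V_0$ be the minimum value.

On $[\lambda^*,\lambda^*+2M^{-3/2}]$ we have $W_0''=O(M)$, and hence $W_0'\le-1/8$ for large $M$. There is also an absolute constant $c_3$ such that every $u\in U=[\lambda^*,\lambda^*+M^{-3/2}]$ satisfies
$$W_0(u)+ru\le V_0+c_3M^{-2},\qquad 8u^2\le c_3M^{-2}.$$

For $u\in U$, replace the second lottery by $z_u+\xi$, where $\xi\in\{0,1\}$ has odds $\Pr(\xi=1)/\Pr(\xi=0)=8ue^{-1/u}$. Both probabilities are at least $2^{-O(M)}$. Let $W_u$ be the ERM of this lottery. Under the tilted law $Q_u$, the odds are $8u$. For large $M$, (2) then gives
$$0\le W_u(u)-z_u\le u\ln(1+8u)\le8u^2,\qquad W_u'(u)\le8u-\frac8{1+8u}\le-2.$$
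Choose $z_u$ so that $W_u(u)=W_0(u)-(c_3+1)M^{-2}$. Then $z_u=O(1/M)$, so the lottery is admissible. The optimal EVaR of the modified MDP is at most $V_0-M^{-2}$.

Put $c_4=8(2c_3+1)$. If $\lambda\le u-c_4M^{-2}$, convexity of $W_u$ and $|W_0'|<1$ give
$$W_u(\lambda)\ge W_u(u)+2(u-\lambda)\ge W_0(u)+(u-\lambda)\ge W_0(\lambda).$$
If $\lambda\ge u+c_4M^{-2}$ and $M$ is large, then
$$W_u(\lambda)\ge z_u\ge W_0(u)-(2c_3+1)M^{-2}\ge W_0(u+c_4M^{-2})\ge W_0(\lambda).$$
Thus the optimal ERM values of the two MDPs agree whenever $|\lambda-u|\ge c_4M^{-2}$.

An algorithm with normalized error below $M^{-2}/12$ must distinguish the base MDP from each modified one. When run on the base MDP, it must therefore query within $c_4M^{-2}$ of every $u\in U$. This takes at least $|U|/(2c_4M^{-2})=\sqrt M/(2c_4)$ queries. Choosing $c$ small enough completes the proof.
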